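# The Regret Constant of an Exploration-free Method for a Linear Bandit Driven by a Gaussian Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exploration-free bandit method learns only as much as its own changing predictions force it to. Gornet, Mo, and Sinopoli proposed such a method, KODE, for rewards generated by a linear Gaussian dynamical system. They stated a linear regret bound and tied the method's implicit exploration to observability. We quantify this exploration when the actions fill the unit sphere and the state is a Gaussian random walk, possibly in a rotating frame. Sublinear regret is attainable in this environment, but we prove that in every dimension KODE loses at least an explicit constant per round. The constant involves the trace of an optimal transport map between two Gaussian laws. In the plane it is the exact limit of the average regret, for every anisotropic process noise and all but four first actions. For isotropic noise in the plane, KODE loses a fixed fraction of the measurement noise level per round, however slow the drift and even if every action is observable. Consequently, the original regret bound can fail by an arbitrarily large factor.

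## I. Introduction

A learner in a changing environment has to keep collecting information. In a stochastic bandit this is usually done by deliberately playing actions that look suboptimal. An exploration-free method never does so, and relies on the environment to vary its actions.

Gornet, Mo, and Sinopoli [1] studied this approach when the reward is the output of a known Linear Gaussian Dynamical System (LGDS). Their method, Kalman filter Observability Dependent Exploration (KODE), plays the action best aligned with the Kalman prediction of the state. Let $P_a$ be the steady-state error covariance when action $a$ is played forever. If some $P_{\bar a}$ dominates the prior covariance and every $P_a$, then [1, Theorem 1] asserts the regret bound
$$R_n\le n\max_{a,a'\in\mathcal A}\sqrt{2(a-a')^\top P_{\bar a}(a-a')/\pi}.\tag{1}$$
They also showed that the filter's innovation acts as an implicit exploration term, and argued that observability governs its strength. This leaves open whether KODE's regret must be linear when other policies do better, and what the true coefficient of $n$ is.

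We address both questions for a random-walk state with process noise covariance $Q$ and measurement noise variance $\sigma^2$. For a unit vector $e$, define
$$q_e=e^\top Qe,\qquad \gamma_e=(q_e^2+4\sigma^2q_e)^{1/4},\qquad Q_e=Q-\frac{Qee^\top Q}{q_e}.$$
Let $T_e=Q^{-1/2}(Q^{1/2}Q_eQ^{1/2})^{1/2}Q^{-1/2}$ be the positive semidefinite solution of $T_eQT_e=Q_e$. It is the optimal transport map from $\mathcal N(0,Q)$ to $\mathcal N(0,Q_e)$ [13]. With $\zeta\sim\mathcal N(0,Q)$, set
$$c(e)=\tfrac12\gamma_e\operatorname{tr}T_e,\qquad c_\star=\mathbb E\,c(\zeta/|\zeta|)>0.\tag{2}$$

Our contributions are the following.

- In every dimension $d\ge2$, KODE has $\liminf R_n/n\ge c_\star$ (Theorem 1).
- If $d=2$ and $Q$ has distinct eigenvalues, then $R_n/n\to c_\star$ for all but four first actions (Theorem 2).
- If $d=2$ and $Q=qI$, then $\liminf R_n/n\ge\sigma/32$ for every $q>0$ and every prior (Theorem 3).
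- No constant multiple of (1) holds in general, even for stable three-dimensional systems with finitely many actions (Theorem 4).

Section II formulates the problem. Subsections III-A and III-B prove the lower bound and its exactness, and Subsection III-C examines observability. Section IV gives the example with finitely many actions, and Section V concludes.

### A. Related Work

The closest earlier lower bound is [2, Theorem 2], which treats all policies on the sphere using a fixed lower bound on the error covariance. For a random walk its $t$-th term is $O(t^{-1/2})$, so it gives at most order $\sqrt n$. A linear bound requires showing that KODE's error covariance grows with the size of the state.

For a static parameter, greedy play can succeed when contexts are diverse [3], [4], and can otherwise suffer from incomplete learning [5], [6]. Exact Bayes regret with random action pools is studied in [7]. Brownian rewards with finitely many arms are treated in [8].

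Maynard-Zhang et al. [9] prove a linear gap between certainty-equivalent and optimal control for a scalar system with bilinear observations. They use mean-square and logarithmic growth conditions for a multiplicative recursion, and our planar arguments have a similar flavor. The alternation between lost excitation and instability is known in adaptive control as bursting [10]. To our knowledge, none of these works identifies the regret constant of a greedy policy for a drifting state.

Two of our tools are classical. Lemma 2 is a routine use of Kiefer–Wolfowitz differences [11], included only for comparison. Lemma 4 is a form of the least-squares interpretation of the Kalman filter [12].

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Delta x_t=x_{t+1}-x_t$. For $x,y\in\mathbb R^2$, $\det(x,y)$ is the determinant with columns $x,y$, and $x^\perp$ is $x$ rotated by $\pi/2$. The constant $C$ may change from line to line.

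## II. Problem Formulation

The environment is
$$z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t=\langle a_t,z_t\rangle+\eta_t,\qquad t\ge0,$$
where $z_0\sim\mathcal N(0,\Sigma_0)$, $\xi_t\sim\mathcal N(0,Q)$, and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent. The learner knows all parameters and chooses $a_t\in\mathcal A$ from past rewards. Its regret is
$$R_n=\sum_{t=1}^n\mathbb E\Big[\max_{a\in\mathcal A}\langle a,z_t\rangle-\langle a_t,z_t\rangle\Big].$$
The following assumptions hold until Section IV.

**Assumption 1.** *The action set is the unit sphere of $\mathbb R^d$ with $d\ge2$. Also $Q\succ0$, $\Sigma_0\succ0$, and $\sigma>0$.*

The sphere, also used in [2], is the limit of the regime that motivates [1], where actions far outnumber rounds.

**Assumption 2.** *The matrix $\Gamma$ is orthogonal and commutes with $Q$.*

Replacing $(z_t,a_t)$ by $(\Gamma^{-t}z_t,\Gamma^{-t}a_t)$ preserves the rewards, the noise law, and greedy action selection. We therefore take $\Gamma=I$ in the proofs.

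Let $\mathbb E_t$ denote expectation given $X_0,\dots,X_{t-1}$. Given these rewards, $z_t\sim\mathcal N(m_t,P_t)$, where $m_0=0$, $P_0=\Sigma_0$, and
$$\begin{aligned}S_t&=a_t^\top P_ta_t+\sigma^2,& g_t&=P_ta_t/\sqrt{S_t},\\ m_{t+1}&=m_t+g_t\omega_t,& P_{t+1}&=P_t-g_tg_t^\top+Q.\end{aligned}\tag{3}$$
The innovations $\omega_t$ are independent standard normals, and $\langle a,g_t\rangle\omega_t$ is the implicit exploration term of [1]. We also write
$$\kappa_t=\sigma^2/S_t,\qquad P_t^+=P_t-g_tg_t^\top=(P_t^{-1}+a_ta_t^\top/\sigma^2)^{-1},$$
so that $P_t^+a_t=\kappa_tP_ta_t$.

KODE plays a fixed first action $a_0$ and then $a_t=m_t/|m_t|$. This is well defined almost surely because $g_t\ne0$. Its regret is $R_n=\sum_{t=1}^n\mathbb E\varphi_t$, where $\varphi_t=\mathbb E_t|z_t|-|m_t|\ge0$.

**Problem 1.** *Determine the limiting behavior of $R_n/n$ for KODE.*

**Lemma 1.** *The following facts hold for KODE.*

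(a) *For $s\le\tau$, $\ \sum_{t=s}^{\tau-1}g_tg_t^\top+P_\tau=P_s+(\tau-s)Q$.*

(b) *$S_t\le|g_t|^2+2\sigma^2$.*

(c) *If $m_t\neq0$, then*
$$\frac{\operatorname{tr}P_t-S_t}{2\big(|m_t|+\sqrt{3\operatorname{tr}P_t}\big)}\le\varphi_t\le\frac{\operatorname{tr}P_t}{2|m_t|}.$$

(d) *For nonzero vectors $z,m$ and $a=m/|m|$,*
$$|z|-\langle a,z\rangle=\frac{|z|}2\Big|a-\frac z{|z|}\Big|^2\le\frac{2|z-m|^2}{|z|}.$$

*Proof.* Summing (3) gives (a). For (b), note that $|g_t|^2\ge(a_t^\top g_t)^2=(S_t-\sigma^2)^2/S_t$. The upper bound in (c) follows from $\mathbb E_t|z_t|\le(|m_t|^2+\operatorname{tr}P_t)^{1/2}$.

For the lower bound, let $w$ be the component of $z_t$ orthogonal to $a_t$. It is conditionally a centered Gaussian, with $p=\mathbb E_t|w|^2\ge\operatorname{tr}P_t-S_t$ and $\mathbb E_t|w|^4\le3p^2$. Since $|z_t|-\langle a_t,z_t\rangle\ge|w|^2/(2|z_t|)$, two applications of Cauchy–Schwarz give
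$$p^2\le2\varphi_t\,\mathbb E_t\big[|w|^2|z_t|\big]\le2\varphi_t\,p\big(|m_t|+\sqrt{3\operatorname{tr}P_t}\big).$$
Part (d) follows by expanding the square and using $|a-z/|z||\le2|z-m|/|z|$. ∎

By (a), the total conditional variance of the martingale $m_t$ is bounded on every path. The exponential maximal inequality then gives, for each coordinate $i$,
$$\mathbb P\Big(\max_{t\le N}|m_t^{(i)}-m_0^{(i)}|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(\operatorname{tr}P_0+N\operatorname{tr}Q)}\Big).\tag{4}$$

We will also use the steady state of a scalar filter. Given a unit vector $e$, write $q=q_e$ and $\gamma=\gamma_e$. Let $\alpha>0$ solve $\alpha^2=q(\alpha+\sigma^2)$, and put $S=\alpha+\sigma^2$ and $\kappa=\sigma^2/S$. Then
$$q=\alpha^2/S=S(1-\kappa)^2,\qquad\gamma^2=S(1-\kappa^2).\tag{5}$$

The next lemma shows that the environment itself does not force linear regret.

**Lemma 2.** *For each horizon $n\ge2$ there is a policy with $R_n\le Cn^{5/6}$.*

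*Proof.* Let $L=\lceil n^{1/3}\rceil$ and use epochs of $2dL$ rounds. Within an epoch, fix a unit vector $b$. For each basis vector $e_i$, play $L$ consecutive pairs of actions $v_\pm/|v_\pm|$, where $v_\pm=b\pm e_i/L$.

The quantity $L(|v_+|X_t-|v_-|X_{t+1})/2$ equals $z_t^{(i)}$ plus Gaussian noise of variance $O(L^2)$, and these noises are conditionally independent across pairs. Averaging gives an estimate $\tilde z$, whose direction is the next $b$. Throughout the next epoch, $\tilde z-z_t$ is a mixture of centered Gaussians with covariance $O(L)$.

Since $\mathbb E|z_t|^{-3/2}=O(t^{-3/4})$, Lemma 1(d) and Hölder's inequality bound the regret of round $t$ by $O(L/\sqrt t+\sqrt t/L^2)$. The first epoch costs $O(L^{3/2})$. Summing proves the claim. ∎

## III. Performance of the Exploration-free Method

### A. A Lower Bound in Every Dimension

We first reduce the problem to stretches of time over which the prediction barely changes direction. A *window sequence* is a sequence of deterministic initial conditions $(m_0,P_0)$ with $P_0\succ0$, together with lengths $N$, such that
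$$r:=|m_0|\to\infty,\qquad m_0/r\to e,\qquad N\asymp r^{3/2},\qquad\operatorname{tr}P_0=o(N).$$
KODE is run from each initial condition, and limits are taken along the sequence.

By Lemma 1, $\max_{t\le N}\operatorname{tr}P_t$, $\sum_{t\le N}|g_t|^2$, and $\sum_{t\le N}S_t$ are $O(N)$ on every path. Put $\delta=|m_0/r-e|+r^{-1/8}$, which tends to zero. By (4), the event
$$\mathcal G=\{|m_t/r-e|\le\delta\text{ for all }t\le N\}$$
fails with probability at most $2d\exp(-r^{1/4}/C)$.

**Lemma 3.** *Let $f\ge0$ be continuous on the sphere. Suppose that every window sequence satisfies*
$$\liminf\frac1{Nr}\sum_{t=1}^N\mathbb E\operatorname{tr}P_t\ge2f(e).$$
*Then KODE has $\liminf R_n/n\ge\mathbb Ef(\zeta/|\zeta|)$.*

*Proof.* Let $\Psi_N(m_0,P_0)=N^{-1}\sum_{t=1}^N\mathbb E\varphi_t$. On $\mathcal G$, the denominator of the lower bound in Lemma 1(c) is $2r(1+o(1))$. The terms $S_t$ and the event $\mathcal G^c$ contribute $o(1)$. Hence $\liminf\Psi_N\ge f(e)$ along every window sequence.

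Return to the original problem, and pass to a subsequence along which $R_n/n$ tends to its lower limit. We may assume this limit is finite. Let $N=\lfloor n^{3/4}\rfloor$, and let $s$ be an independent uniform time in $\{1,\dots,n-N\}$. The Markov property gives
$$R_n\ge(n-N)\,\mathbb E\Psi_N(m_s,P_s).$$

The variables $\varphi_s$, $S_s$, and $(|m_s|+\sqrt{3\operatorname{tr}P_s})/\sqrt n$ have bounded means. By Lemma 1(c), $\operatorname{tr}P_s/\sqrt n$ is therefore tight. In particular $(z_s-m_s)/\sqrt n\to0$ in probability, and
$$(m_s/\sqrt n,\ P_s/N)\Rightarrow(\sqrt\upsilon\,\zeta,\ 0),$$
where $\upsilon$ is uniform on $[0,1]$ and independent of $\zeta$. In a Skorokhod representation, $(m_s,P_s,N)$ is almost surely a window sequence with $e=\zeta/|\zeta|$. Fatou's lemma completes the proof. ∎

To bound $P_t$ from below, we exhibit a perturbation of the state path that is plausible under the prior and nearly invisible in the rewards. The next inequality holds path by path, so the perturbation may depend on future actions.

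**Lemma 4.** *For all vectors $u,h_0,\dots,h_\tau$ with $h_0=0$,*
$$u^\top P_\tau u\ge2u^\top h_\tau-\sum_{t<\tau}\Big[\Delta h_t^\top Q^{-1}\Delta h_t+\frac{(a_t^\top h_t)^2}{\sigma^2}\Big].$$

*Proof.* For $A,B\succ0$ we have $(x+y)^\top(A+B)^{-1}(x+y)\le x^\top A^{-1}x+y^\top B^{-1}y$. Apply this with $A=P_t^+$, $B=Q$, $x=h_t$, and $y=\Delta h_t$. By induction, $h_\tau^\top P_\tau^{-1}h_\tau$ is at most the displayed sum. Finally, $u^\top P_\tau u+h_\tau^\top P_\tau^{-1}h_\tau\ge2u^\top h_\tau$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for every prior covariance and first action, KODE satisfies*
$$\liminf_{n\to\infty}R_n/n\ge c_\star.$$

*Proof.* Fix a window sequence and a vector $u$. Write $T=T_e$ and use the notation of (5). We will show that
$$\liminf\frac1{Nr}\sum_{\tau=1}^N\mathbb E\,u^\top P_\tau u\ge\gamma\,u^\top Tu.\tag{6}$$
Summing over an orthonormal basis and applying Lemma 3 with $f=c$ then proves the theorem.

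*Step 1: two deterministic profiles.* For $F:\mathbb Z\to\mathbb R$, let $\bar F(i)=F(i)-\mathbf 1\{i\ge1\}$ and
$$J(F)=\sum_i\Big[\frac{(\Delta F(i))^2}q+\frac{\bar F(i)^2}{\sigma^2}\Big].$$
For a smooth $\psi:[0,\infty)\to\mathbb R^d$ with values orthogonal to $e$, let
$$V(\psi,F)=2u^\top\psi(0)-\int_0^\infty\psi'^\top Q^{-1}\psi'-J(F)\int_0^\infty\psi^\top Q\psi.$$

Choose $F(i)=\kappa^{1-i}/(1+\kappa)$ for $i\le0$ and $F(i)=1-F(1-i)$ for $i\ge1$. Then $\Delta F(i)=\kappa^{|i|}(1-\kappa)/(1+\kappa)$, and (5) gives
$$J(F)=\frac{(1+\kappa^2)+2\kappa}{S(1+\kappa)^2(1-\kappa^2)}=\gamma^{-2}.$$

Next choose $\psi=T\chi$, where $\chi(x)=\gamma\exp(-xQT/\gamma)u$. Since $Q_ee=0$, we have $Te=0$, so $\psi$ is orthogonal to $e$. Both $\psi$ and $\chi^\top T\chi$ decay exponentially, because $T^{1/2}QT^{1/2}$ is positive definite on the range of $T$. From $\psi'=-Q_e\chi/\gamma$ and $Q_eQ^{-1}Q_e=Q_e$ we obtain
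$$\psi'^\top Q^{-1}\psi'=\gamma^{-2}\psi^\top Q\psi=-\frac1{2\gamma}(\chi^\top T\chi)'.$$
Integrating gives $V(\psi,F)=2\gamma u^\top Tu-\gamma u^\top Tu=\gamma u^\top Tu$.

Truncation changes $V$ by an arbitrarily small amount. It therefore suffices to prove (6) with right side $V(\psi,F)$, for profiles such that $\bar F$ has finite support and $\psi$ vanishes on some $[L,\infty)$. Constants below may depend on these profiles.

*Step 2: the perturbation.* Fix $\tau\in[2Lr,N]$ and work on $\mathcal G$. Let $v=Qe/q$. For $0\le t\le\tau$, define
$$w_t=r\psi\Big(\frac{\tau-t}r\Big),\quad x_t=\frac{m_t^\top w_t}{m_t^\top v},\quad\tilde x_t=\sum_{j=0}^{\tau-1}F(t-j)\Delta x_j,\quad h_t=w_t-\tilde x_tv.$$
For large $r$ we have $h_0=0$. Since $e^\top v=1$ and $e^\top w_t=0$, we have $m_t^\top v=r(1+O(\delta))$, and both $x_t$ and $\tilde x_t$ are $O(\delta r)$. Since $Q^{-1}v=e/q$,
$$\Delta h_t^\top Q^{-1}\Delta h_t=\Delta w_t^\top Q^{-1}\Delta w_t+\frac{(\Delta\tilde x_t)^2}q,\qquad a_t^\top h_t=(a_t^\top v)(x_t-\tilde x_t).$$

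For a sequence $y$ supported on $\{0,\dots,\tau-1\}$, define
$$\mathcal Q(y)=\|\Delta F*y\|_{\ell^2}^2/q+\|\bar F*y\|_{\ell^2}^2/\sigma^2,$$
where $*$ is convolution on $\mathbb Z$. This is a nonnegative quadratic form with $\mathcal Q(y)\le C\|y\|_{\ell^2}^2$. Lemma 4 gives, on $\mathcal G$ and uniformly in $\tau$,
$$u^\top P_\tau u\ge2ru^\top\psi(0)-r\int\psi'^\top Q^{-1}\psi'-(1+O(\delta))\mathcal Q(\Delta x)-o(r).\tag{7}$$

*Step 3: averaging.* A direct calculation gives
$$\Delta x_j=\frac{m_{j+1}^\top\Delta w_j+\Delta m_j^\top(w_j-x_jv)}{m_{j+1}^\top v}=y_j+O(\delta)(1+|\Delta m_j|),$$
where $y_j=w_j^\top g_j\omega_j/r$. Both $\Delta x_j$ and $y_j$ vanish outside $I_\tau=[\tau-Lr-1,\tau)$. Hence, on $\mathcal G$,
$$\mathcal Q(\Delta x)\le(1+\delta)\mathcal Q(y)+O(\delta)\sum_{j\in I_\tau}(1+|\Delta m_j|^2).\tag{8}$$
The right side is nonnegative and defined off $\mathcal G$ as well, so we may bound it by its unrestricted expectation. Summed over $\tau$, the last term has expectation $O(\delta Nr)$.

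The $y_j$ are martingale differences, so $\mathbb E\mathcal Q(y)=J(F)\sum_j\mathbb Ey_j^2$. Put $\Omega=\sum_{i\ge1}\psi(i/r)\psi(i/r)^\top$. By Lemma 1(a),
$$\sum_\tau\sum_j\mathbb Ey_j^2\le\sum_{j<N}\mathbb E\,g_j^\top\Omega g_j\le\operatorname{tr}\big(\Omega(P_0+NQ)\big)=Nr\Big(\int\psi^\top Q\psi+o(1)\Big).$$
Multiply (7) by $\mathbf 1_{\mathcal G}$, insert (8), take expectations, and sum over $\tau$. Since $P_\tau\succeq0$ and $r=o(N)$, the left side of (6) is at least $V(\psi,F)$. ∎

The two factors of $c(e)$ come from two time scales. The factor $\gamma_e$ reflects how much the filter learns from one small turn of the action, which takes $O(1)$ rounds. The matrix $T_e$ balances that information against the drift over $O(|m_t|)$ rounds. For $Q=qI$ the bound is $c_\star=\frac{d-1}2(q^2+4q\sigma^2)^{1/4}$.

### B. Exactness of the Bound in the Plane

In this subsection $d=2$, the eigenvalues $Q_1,Q_2$ of $Q$ are distinct, and $\Sigma_0a_0$ is not an eigenvector of $Q$. The last condition excludes four first actions. Some such condition is needed: if $a_0$ is a common eigenvector of $\Sigma_0$ and $Q$, then KODE never leaves its span.

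For a unit vector $e$, put $b=\det(e,Qe)$ and $q'=\operatorname{tr}Q-q_e$. The matrix $T_e$ is a multiple of $e^\perp e^{\perp\top}$, and (2) becomes
$$(2c(e))^2=\gamma_e^2\Big(1-\frac{b^2}{q_eq'}\Big)=\frac{\gamma_e^2\det Q}{q_eq'}.\tag{9}$$
We first bound the order of the covariance, and then identify its constant.

**Lemma 5.** *$\mathbb E(\operatorname{tr}P_n)^4\le Cn^2$ for all $n\ge1$.*

*Proof.* We may assume $n$ is large. Use coordinates in which $Q$ is diagonal, and let $D_t=\det(m_t,P_tm_t)$.

*Step 1: a good event.* Let $p$ be a nonzero polynomial of degree at most two, and let $[p]$ be its largest coefficient in absolute value. Then $\mathbb E([p]/|p(\omega)|)^{1/4}\le C$ for a standard normal $\omega$. To see this, factor $p$ over $\mathbb C$ and use Cauchy–Schwarz together with
$$\sup_{x\in\mathbb C}\mathbb E\Big(\frac{1+|x|}{|\omega-x|}\Big)^{1/2}<\infty.$$

Given the past, $m_{t+1}^{(1)}$, $m_{t+1}^{(2)}$, and $D_{t+1}$ are polynomials of degree at most two in $\omega_t$. Let $U_t$ be the maximum of $1$ and their three ratios $[p]/|p(\omega_t)|$, ignoring zero polynomials. Then $\mathbb E_tU_t^{1/4}\le C$. By Markov's inequality and a union bound, there is $C_1$ such that with probability at least $1-n^{-2}$,
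$$\sum_{t=s}^\tau\log U_t\le C_1(\tau-s+\log n)\qquad\text{for all }0\le s\le\tau<n.\tag{10}$$

A bound of the same form holds surely for $\sum\log S_t$. Indeed, $P_t^+\succeq I/C$ implies $P_{t+1}\preceq CP_t^+$, so $S_t\le C\det P_t/\det P_{t+1}$. This telescopes, and $1/C\le\det P_t\le Cn^2$.

Let $\bar r=\sqrt n+\max_{t\le n}|m_t|$. By (4), $\mathbb E\bar r^4\le Cn^2$. Since $\operatorname{tr}P_n\le Cn$ always, it suffices to show that (10) implies $\operatorname{tr}P_n\le C\bar r$.

*Step 2: a large covariance makes $D_t$ grow.* Fix $t\ge1$, and let $A_0,A_1$ be the constant and linear coefficients of $D_{t+1}$. Since $P_{t+1}m_t=\kappa_tP_tm_t+Qm_t$,
$$A_0=\kappa_tD_t+(Q_2-Q_1)m_t^{(1)}m_t^{(2)}.\tag{11}$$
Let $\alpha'=a_t^\top P_{t+1}a_t\le\sigma^2+\|Q\|$. Expanding $A_1=\det(g_t,P_{t+1}m_t)+\det(m_t,P_{t+1}g_t)$ in the basis $(a_t,a_t^\perp)$ gives
$$(\operatorname{tr}P_{t+1}-2\alpha')D_t=|m_t|\sqrt{S_t}\,A_1-2(S_t-\sigma^2)A_0.$$
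Both $|A_0|$ and $|A_1|$ are at most $U_t|D_{t+1}|$. Thus, for all large $\Lambda$,
$$\operatorname{tr}P_{t+1}>\Lambda\bar r\quad\Longrightarrow\quad|D_t|\le(C/\Lambda)S_tU_t|D_{t+1}|,$$
with $C$ independent of $\Lambda$.

Suppose $\operatorname{tr}P_n>\Lambda\bar r$, and let $s<n$ be the last time with $\operatorname{tr}P_s\le\Lambda\bar r$. For large $\Lambda$ we have $s\ge1$. Iterating backward from $|D_n|\le Cn\bar r^2$ gives
$$\log|D_t|\le C\bar r-(\log\Lambda-C)(n-t),\qquad s\le t\le n.$$
Fix $\Lambda$ so that $\log\Lambda-C\ge1$. By (11), $|m_s^{(1)}m_s^{(2)}|\le C(|D_s|+U_s|D_{s+1}|)$. Hence some coordinate $i$ satisfies
$$\log|m_s^{(i)}|\le C\bar r-(n-s)/2.\tag{12}$$

*Step 3: this coordinate cannot be very small.* Let $s'$ be the last time in $[1,s]$ with $|m_{s'}^{(i)}|\ge n^{-C_1-1}$. It exists for large $n$, because $|m_1^{(i)}|\ge|g_0^{(i)}|/U_0$ and $g_0^{(i)}\ne0$ by the condition on $a_0$.

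For $s'\le t<s$ we have $|g_t^{(i)}|\le U_t|m_{t+1}^{(i)}|\le1/n$. Lemma 1(a) then gives $\Lambda\bar r\ge(P_s)_{ii}\ge(s-s')Q_i-1$, so $s-s'\le C\bar r$.

Also $|m_t^{(i)}|\le U_t|m_{t+1}^{(i)}|$, so (10) yields $\log|m_s^{(i)}|\ge-C\bar r$. Comparing with (12) gives $n-s\le C\bar r$. Therefore $\operatorname{tr}P_n\le\operatorname{tr}P_s+(n-s)\operatorname{tr}Q\le C\bar r$. ∎

The next lemma shows that once $\operatorname{tr}P_t$ exceeds $2c(a_t)|m_t|$, implicit exploration removes variance faster than the drift adds it.

**Lemma 6.** *For every $\varepsilon>0$ there is $\nu>0$ with the following property. For every $\Lambda>1$ and all sufficiently large $M$, there is $H$ such that*
$$\mathbb E\min\Big\{\sum_{t<M}|g_t|^2,\ H\Big\}\ge M(\operatorname{tr}Q+\nu)$$
*whenever KODE starts from $(m_0,P_0)$, with $a_0=m_0/|m_0|$, satisfying $\operatorname{tr}P_0\ge(2c(a_0)+\varepsilon)|m_0|$ and*
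$$|m_0|\ge H,\qquad\operatorname{tr}P_0\le\Lambda|m_0|,\qquad|\det(a_0,Qa_0)|\ge1/\Lambda.\tag{13}$$

*Proof.* Let $\varepsilon'=\min\{1/2,\ \varepsilon^2/\max_e\gamma_e^2\}$ and $\nu=\varepsilon'\min(Q_1,Q_2)/2$. Write $\alpha_t=a_t^\top P_ta_t$ and $\beta_t=\det(a_t,P_ta_t)$, so that $|g_t|^2=(\alpha_t^2+\beta_t^2)/S_t$.

Suppose the claim fails for some $M$. Then there are violating initial conditions with $H\to\infty$. They satisfy $|g_0|^2=O(M)$, so $\alpha_0,|\beta_0|=O(M)$ by Lemma 1(b). Pass to a subsequence along which $(\alpha_0,\beta_0)$ converges, $a_0\to e$, and $\operatorname{tr}P_0/|m_0|\to y$. In the notation of (5) and (9), we have $y\ge y_0+\varepsilon$ with $y_0=2c(e)$, and $|b|\ge1/\Lambda$.

For fixed innovations, $(\alpha_t,\beta_t)_{t<M}$ converges to the solution of
$$\alpha_{t+1}=\kappa_t\alpha_t+q,\qquad\beta_{t+1}=\Big(\kappa_t+\frac{y\omega_t}{\sqrt{S_t}}\Big)\beta_t+b,\tag{14}$$
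where $S_t=\alpha_t+\sigma^2$ and $\kappa_t=\sigma^2/S_t$. This follows by induction. In the basis $(a_t,a_t^\perp)$, the first column of $P_{t+1}$ is $(\kappa_t\alpha_t+q,\ \kappa_t\beta_t+b)+o(1)$, and its last diagonal entry is $(y+o(1))|m_0|$. The basis then turns through the angle $(\beta_t\omega_t/\sqrt{S_t}+o(1))/|m_0|$.

By Fatou's lemma, the limit (14) satisfies
$$\sum_{t<M}\mathbb E\frac{\alpha_t^2+\beta_t^2}{S_t}\le M(\operatorname{tr}Q+\nu).\tag{15}$$
We show that this is impossible for large $M$. From here on, $o(1)$ refers to $M\to\infty$ and is uniform for fixed $\Lambda$.

In (14), $\alpha_t$ is deterministic. It lies in $[q,q+\sigma^2]$ for $t\ge1$ and converges geometrically to $\alpha$. Hence $\mathbb E\beta_t=b/(1-\kappa)+o(1)$ for $t\ge\sqrt M$.

Define $y_1\ge0$ by $\gamma^2-y_1^2=(1-\varepsilon')(\gamma^2-y_0^2)$. Then $y_1^2\le y_0^2+\varepsilon^2\le y^2$. Squaring (14) and using (5) gives, for $t\ge\sqrt M$,
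$$\mathbb E\beta_{t+1}^2\ge\Big(1-\frac{\gamma^2-y_1^2}S-o(1)\Big)\mathbb E\beta_t^2+\frac{b^2\gamma^2}q-o(1).$$
By (9), $\gamma^2-y_1^2=(1-\varepsilon')\gamma^2b^2/(qq')$, which is bounded away from zero. Thus $\mathbb E\beta_t^2/S_t\ge q'/(1-\varepsilon')-o(1)$ for $t\ge2\sqrt M$.

Also $\alpha_t^2/S_t=q+o(1)$ for these $t$. Their terms in (15) are therefore at least $\operatorname{tr}Q+2\nu-o(1)$, which is a contradiction. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold with $d=2$. If $Q$ has distinct eigenvalues and $\Sigma_0a_0$ is not an eigenvector of $Q$, then KODE satisfies*
$$\lim_{n\to\infty}\frac{R_n}n=c_\star=\frac12\,\mathbb E\left[(q_e^2+4\sigma^2q_e)^{1/4}\sqrt{\frac{\det Q}{q_e(\operatorname{tr}Q-q_e)}}\right],\qquad e=\frac\zeta{|\zeta|}.$$

*Proof.* By Theorem 1, only the upper bound remains. Fix $\varepsilon>0$ and take $\nu,\Lambda,M,H$ as in Lemma 6. By (9), the function $Y(m)=(2c(m/|m|)+\varepsilon)|m|$ is Lipschitz. Define
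$$W_t=(\operatorname{tr}P_t-Y(m_t))_+,\qquad Z_t=|Y(m_{t+M})-Y(m_t)|,$$
$$B_t=M\operatorname{tr}Q-\min\Big\{\sum_{j=t}^{t+M-1}|g_j|^2,\ H\Big\}.$$
Lemma 1(a) gives $W_{t+M}\le(W_t+B_t+Z_t)_+$, so
$$W_{t+M}^2-W_t^2\le2W_tB_t+2W_tZ_t+2B_t^2+2Z_t^2.\tag{16}$$

Let $\mathcal B_t$ be the event that $(m_t,P_t)$ violates (13). By Lemma 6,
$$\mathbb E[W_tB_t]\le-\nu M\,\mathbb EW_t+(\nu+\operatorname{tr}Q)M\,\mathbb E[W_t\mathbf 1_{\mathcal B_t}].$$
Furthermore, $B_t$ is bounded, $\mathbb EW_t^2\le Ct$ by Lemma 5, and $\sum_{t\le n}\mathbb EZ_t^2\le CM(n+M)$ by Lemma 1(a). Sum (16) over $t\le n$, take expectations, and apply Cauchy–Schwarz. This yields
$$\limsup_n n^{-3/2}\sum_{t=1}^n\mathbb EW_t\le C_\varepsilon\Big(M^{-1/2}+\limsup_t\mathbb P(\mathcal B_t)^{1/2}\Big),$$
where $C_\varepsilon$ does not depend on $\Lambda$, $M$, or $H$.

By Lemma 5, $m_t/\sqrt t\Rightarrow\zeta$ and $\operatorname{tr}P_t/|m_t|$ is tight. Also $\det(e,Qe)$ vanishes at only four unit vectors. Hence $\limsup_t\mathbb P(\mathcal B_t)$ does not depend on $H$ and tends to zero as $\Lambda\to\infty$. Letting $M\to\infty$ and then $\Lambda\to\infty$ gives $\sum_{t\le n}\mathbb EW_t=o(n^{3/2})$.

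Let $s$ be an independent uniform time in $\{1,\dots,n\}$. Then $W_s/|m_s|\to0$ in probability and $a_s\Rightarrow\zeta/|\zeta|$. By Lemma 1(c),
$$\varphi_s\le c(a_s)+\frac\varepsilon2+\frac{W_s}{2|m_s|}.$$
The variables $\varphi_t$ are uniformly integrable, because Lemma 1(d), Hölder's inequality, and Lemma 5 give
$$\mathbb E\varphi_t^{12/11}\le C\big(\mathbb E|z_t-m_t|^8\big)^{3/11}\big(\mathbb E|z_t|^{-3/2}\big)^{8/11}\le C\,t^{6/11}t^{-6/11}=C.$$
Therefore $\limsup R_n/n=\limsup\mathbb E\varphi_s\le c_\star+\varepsilon/2$, and $\varepsilon$ was arbitrary. ∎

Theorem 2 also evaluates the second metric of [1], the angle $\theta_t$ between $z_t$ and $m_t$. The regret of round $t$ is $|z_t|(1-\cos\theta_t)$, so the long-run mean of this quantity is exactly $c_\star$.

### C. Impact of Observability on KODE's Regret

In (14), the constant term $b$ keeps the exploration active. It comes from correlation in the process noise and vanishes when $Q=qI$. In that case Assumption 2 allows $\Gamma$ to be the rotation by $\pi/2$, for which every action has a two-round observability Gramian equal to the identity. The next theorem shows that this does not compensate for the loss of $b$.

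**Theorem 3.** *Let Assumptions 1 and 2 hold with $d=2$ and $Q=qI$. For every $q>0$, every prior covariance, and every first action, KODE satisfies $\liminf R_n/n\ge\sigma/32$.*

*Proof.* Let $D_t=\det(m_t,P_tm_t)$. Since $Q$ is scalar, $D_{t+1}=\det(m_{t+1},P_t^+m_{t+1})$. Moreover,
$$m_{t+1}=\Big(I+\frac{\omega_tP_t^+}{\kappa_t\sqrt{S_t}\,|m_t|}\Big)m_t,$$
and the matrix in parentheses commutes with $P_t^+$. If $\lambda_1\ge\lambda_2$ are the eigenvalues of $P_t^+$, it follows that
$$D_{t+1}=D_t\Big(\kappa_t+\frac{\lambda_1\omega_t}{\sqrt{S_t}\,|m_t|}\Big)\Big(1+\frac{\lambda_2\omega_t}{\kappa_t\sqrt{S_t}\,|m_t|}\Big).\tag{17}$$
The first coefficient of $\omega_t$ is at most $\|P_t\|/(\sigma|m_t|)$. The second is at most $\sqrt{S_t}/|m_t|$, because $\lambda_2\le a_t^\top P_t^+a_t\le\kappa_tS_t$.

For all real $x$,
$$|1+x|^{1/2}\le1+\frac x2-\frac{x^2}8+\frac{x^3}{16}+\frac{x^4}3.$$
For $x\ge-1$ this follows from Taylor's theorem. For $x=-v<-1$, use $\sqrt{v-1}\le v/2$ and $v-1\le27v^4/256$. Taking expectations gives $\mathbb E|1+x\omega|^{1/2}\le1$ when $x^2\le1/8$.

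Put $\bar\kappa=\max\{3/4,\ \sigma^2/(\sigma^2+q)\}<1$, which bounds $\kappa_t$ for $t\ge1$. Since $|A+B\omega|$ is stochastically increasing in $A\ge0$,
$$\mathbb E|A+B\omega|^{1/2}\le\bar\kappa^{1/2}\qquad\text{if }0\le A\le\bar\kappa\text{ and }|B|\le0.26.\tag{18}$$

Now take a window sequence, and let $\ell=\lfloor\sigma r/(8q)\rfloor$. Fix $1\le s\le N-\ell$, and let $\mathcal S$ be the event $\operatorname{tr}P_s\le\sigma r/8$. On $\mathcal S$ we have $\|P_t\|\le\sigma r/4$ for $s\le t\le s+\ell$.

Until the inequality defining $\mathcal G$ first fails, the two coefficients in (17) are then at most $1/4+o(1)$ and $o(1)$. By (18), there is a fixed $\vartheta<1$ such that
$$\mathbb E\big[|D_t|^{1/2}\mathbf 1_{\mathcal S\cap\mathcal G}\big]\le Cr^{3/2}\vartheta^{t-s},\qquad s\le t\le s+\ell.$$

Let $s_1=s+\lceil\sqrt r\rceil$. Outside an event of probability $o(1)$, uniformly in $s$, the event $\mathcal S$ therefore implies that $\mathcal G$ holds and that $|D_t|\le1$ and $|\omega_t|\le r^{1/4}$ for all $s_1\le t\le s+\ell$. In that case $\det(a_t,g_t)=O(r^{-2})$, and the action turns through a total angle $O(r^{-7/4})$ over these rounds.

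Let $u=a_{s_1}^\perp$. Since $|g_t|^2\le\|P_t\|=O(r)$, we get $u^\top g_t=O(1/r)$. By Lemma 1(a),
$$u^\top P_{s+\ell}u\ge q(s+\ell-s_1)-o(1)=\sigma r/8-o(r).$$
Off $\mathcal S$ we have $\operatorname{tr}P_s>\sigma r/8$ by definition. Thus $\mathbb E[\operatorname{tr}P_s+\operatorname{tr}P_{s+\ell}]\ge\sigma r/8-o(r)$, uniformly in $s$. Summing over $s$ verifies the hypothesis of Lemma 3 with $f\equiv\sigma/32$. ∎

Theorems 2 and 3 show that observability does not determine KODE's performance. Take $\Gamma=I$ and an anisotropic $Q$ close to $qI$. No action is observable, yet for a generic first action the regret per round is close to $\frac12(q^2+4q\sigma^2)^{1/4}$, which vanishes as $q\to0$. Now take $Q=qI$ and let $\Gamma$ rotate by $\pi/2$. Every action is observable, yet the regret per round is at least $\sigma/32$.

Since Theorem 3 also covers $\Gamma=I$, the long-run regret is discontinuous in $Q$ at $qI$ when $q/\sigma^2$ is small.

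## IV. An Example with Finitely Many Actions

We now return to the finite action sets of [1], and make the system stable.

**Theorem 4.** *For every $K$ there exist a stable three-dimensional LGDS with $Q\succ0$, a finite set of unit actions, a first action, and a horizon $n$ with the following properties. Some action $\bar a$ satisfies $P_{\bar a}\succeq\Sigma_0$ and $P_{\bar a}\succeq P_a$ for all $a$, and KODE's regret exceeds $K$ times the right side of (1).*

*Proof.* Let $G$ be the planar rotation by $\pi/2$, and let $0<\rho<1$. Take
$$\Gamma=\rho G\oplus0,\qquad Q=qI_3,\qquad\sigma=1,\qquad\Sigma_0=\Sigma\oplus q,$$
with any $0\prec\Sigma\preceq qI_2$. The actions are a finite net of the unit circle in the first two coordinates, containing $a_0$, together with $\bar a=(1/2,0,\sqrt3/2)$.

The third coordinate of the state is white noise. Hence $\bar a$ observes the first coordinate with effective noise variance $4+3q$, and every $P_a$ is block diagonal with last entry $q$.

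At $\rho=1$, a planar action with noise variance $s^2$ has steady-state planar eigenvalues $\sqrt{q^2+2qs^2}$ and $q+\sqrt{q^2+2qs^2}$. These depend continuously on $\rho$. Since
$$\sqrt{7q^2+8q}>2\sqrt{q^2+2q}>q+\sqrt{q^2+2q},$$
we have $P_{\bar a}\succeq P_a$ for all $a$ when $\rho$ is near $1$. Also $P_{\bar a}\succeq Q\succeq\Sigma_0$. For $q\le1$, the right side of (1) is then at most $Cq^{1/4}n$ with an absolute constant $C$. Fix $q$ so that $KCq^{1/4}<1/33$.

The third coordinate of the prediction is always zero. If the net is fine, KODE therefore never selects $\bar a$ and runs as it would in the plane. The extra action can only increase the optimal reward.

By Theorem 3, there is $n$ such that the planar problem with $\rho=1$ and the full circle has $R_n>n/33$. Drive all planar systems by the same noises, and let $\rho\to1$ and the mesh tend to zero. The limiting predictions are almost surely nonzero for $t\ge1$, so by induction the actions and filter states converge almost surely for $t\le n$. The regret of each round is dominated by $2(|z_0|+\sum_{t<n}|\xi_t|)$. Hence $R_n>n/33$ for some $\rho<1$ and some finite net. ∎

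The derivation of (1) uses $P_t\preceq P_{\bar a}$ along KODE's trajectory. This does not follow from $P_{\bar a}\succeq P_a$, because switching actions can be less informative than repeating any one of them. In the example, KODE turns with the state and keeps measuring nearly the same component of it.

## V. Conclusion

We studied KODE on the sphere when the state is a Gaussian random walk. Its regret is at least $(c_\star-o(1))n$ in every dimension, while a simple exploring policy achieves $O(n^{5/6})$. The constant is exact in the plane for anisotropic noise. For isotropic noise the regret stays at least of the order of the measurement noise, which rules out any constant multiple of (1).

Two questions remain open. We have not proved a matching upper bound for $d\ge3$, where we expect $c_\star$ to be exact for generic $Q$. We have also not determined the exact rate for isotropic noise, and the constant $1/32$ is not optimized.
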